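# Identity Testing and Learning in Convex Classes of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much harder it can be to learn a distribution from a convex class than to test its identity. Earlier work compares the two problems for particular classes, or in the Gaussian sequence model under a symmetry assumption. We show that if identity can be tested with $n$ samples in a convex class on $k$ symbols, then the class can be learned with $O(n^2\ln k)$ samples, and that this order is attained. No symmetry and no bound on likelihood ratios is needed. The reduction extends to interactive protocols under privacy, communication and quantum measurement constraints. One consequence is that full interaction does not help in locally private uniformity testing.

## 1. Introduction

We study two tasks concerning an unknown distribution $p$ in a known class. In *learning*, we must approximate $p$ to accuracy $\varepsilon$. In *identity testing*, we are given a candidate $q$ and must decide whether $p=q$ or $p$ is $\varepsilon$-far from $q$. In many models the cost of testing has turned out to be about the square root of the cost of learning. The scope of this pattern is not understood.

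An example is the class of all distributions on $k$ symbols under total variation, together with its quantum analogue in dimension $k$. The known orders are as follows (Paninski, 2008; Valiant and Valiant, 2017; Acharya et al., 2022; Chen et al., 2022, 2023).

| Access to each sample | Testing | Learning |
|---|---|---|
| unrestricted | $\sqrt k/\varepsilon^2$ | $k/\varepsilon^2$ |
| one $\alpha$-private message, $\alpha\le 1$ | $k/(\alpha^2\varepsilon^2)$ | $k^2/(\alpha^2\varepsilon^2)$ |
| one $b$-bit message, $2^b\le k$ | $k/(2^{b/2}\varepsilon^2)$ | $k^2/(2^b\varepsilon^2)$ |
| one quantum measurement | $k^{3/2}/\varepsilon^2$ | $k^3/\varepsilon^2$ |

Gerber and Polyanskiy (2024) observe that
$$n_{\rm learn}\asymp\varepsilon^2\,n_{\rm test}^2\tag{1}$$
for discrete distributions, smooth densities and Gaussian ellipsoids. Donoho et al. (1990) and Neykov (2023) together give (1) for quadratically convex orthosymmetric sets of Gaussian means. Jia and Polyanskiy (2025) investigate how general the relation is. They show that the direction $\gtrsim$ can fail, and they prove the direction $\lesssim$, up to logarithms, for orthosymmetric convex sets of Gaussian means. Acharya et al. (2022) derive testing and learning lower bounds from a common information quantity, for perturbations of the uniform distribution and protocols in which each user speaks once.

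These results leave open whether a cheap tester implies a cheap learner for a general convex class of distributions, with or without constraints on access to the samples. We answer this question for finite alphabets. The dimension-free inequality suggested by (1) is false, and it becomes true after multiplying by a logarithm of the alphabet size.

### 1.1 The Model

Let $\mathcal P$ be a compact convex set of distributions on $[k]=\{1,\dots,k\}$, $k\ge2$, and let $d$ be a continuous pseudometric on $\mathcal P$. The main examples are
$$\mathrm{TV}(p,q)=\tfrac12\sum_x|p(x)-q(x)|,\qquad H(p,q)=\Big(\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\Big)^{1/2},$$
which satisfy $H^2/2\le \mathrm{TV}\le H$. We write $D$ for the Kullback–Leibler divergence and
$$\kappa=\min_\nu\max_{p\in\mathcal P}D(p\|\nu)\le\ln k$$
for the radius of the class. Throughout, $c$ and $C$ are positive absolute constants.

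There are $n$ users, who hold independent samples $X_1,\dots,X_n$ from $p$. A *protocol* is a finite tree. At each internal node, either a public coin is tossed or a designated user posts a message, whose law depends on the node and on that user's sample. The leaf reached is the transcript $T$. The probability of reaching a node $h$ factors as
$$c(h)\prod_{i=1}^n\langle p,f_{i,h}\rangle,\tag{2}$$
where $c(h)$ is the product of the coin probabilities along the path, and $f_{i,h}(x)\in[0,1]$ is the product of the probabilities of user $i$'s messages when $X_i=x$. We consider three access models.

1. *Sequential protocols.* Each user speaks at most once, through a channel chosen from a given family $\mathcal W$ on the basis of the history. Unrestricted sampling is the case in which $\mathcal W$ contains the identity.
2. *Private protocols.* Users may speak any number of times, subject to $f_{i,t}(x)\le e^\alpha f_{i,t}(x')$ for all $i,x,x'$ and all leaves $t$. This is fully interactive $\alpha$-local differential privacy.
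3. *Blackboard protocols.* Users may speak at any time, one bit at a time, and each posts at most $b$ bits along every path.

In each model one may run protocols successively on fresh users, and one may replace a user by a simulation that uses public coins.

Fix a model. Let $n_{\rm test}(\varepsilon)$ be the least $n$ such that every $q\in\mathcal P$ has an $n$-user protocol that accepts if $p=q$ and rejects if $p\in\mathcal P$ and $d(p,q)>\varepsilon$, in each case with probability at least $2/3$. Let $n_{\rm learn}(\varepsilon)$ be the least number of users with which a protocol outputs $\hat p\in\mathcal P$ satisfying $d(\hat p,p)\le\varepsilon$ with probability at least $2/3$, for every $p\in\mathcal P$.

### 1.2 Overview of the main results

Our contributions are the following.

1. We construct convex classes for which, at fixed accuracy, $n_{\rm learn}$ is at least of order $n_{\rm test}^2\ln k$. In particular, no function of $n_{\rm test}$ and $\varepsilon$ alone bounds the cost of learning.
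2. We prove that, for every convex class and every $d$,
$$n_{\rm learn}(2\varepsilon)\le C\eta\,\kappa\,n_{\rm test}(\varepsilon)^2.\tag{3}$$
Here $\eta\le1$ for sequential protocols, $\eta=(e^\alpha-1)^2/2$ for private protocols, and $\eta=2^b$ for blackboard protocols.
3. We show that, up to logarithms, $\kappa$ can be replaced by $\varepsilon^2$ in Hellinger distance and by $\varepsilon$ in total variation. Both exponents are optimal.
4. We obtain optimal lower bounds for fully interactive private uniformity testing, and for adaptive quantum mixedness testing with few measurement outcomes.

The first two results together identify the largest possible gap between testing and learning at fixed accuracy.

### 1.3 Organization of the paper

The lower bound is in §2 and the matching upper bounds are in §3. We sharpen the dependence on the accuracy in §4 and turn to uniformity testing in §5. A discussion follows in §6, and the proofs are in §7.

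## 2. Lower bound on the cost of learning

We describe a class in which two samples can be checked against each other, although each reveals only a small part of the parameter.

Fix integers $J,K\ge1$ and $\varepsilon\in(0,1)$, and put $w=\varepsilon/4$. For an array $z\in\{-1,1\}^{J\times K\times K}$, a sample from $p_z$ is obtained by drawing $(j,x,y)$ uniformly and reporting one of three labelled objects:

- the *entry* $(j,x,y,z_{jxy})$, with probability $1-2w$;
- the *row* $(j,x,z_{jx\cdot})$, with probability $w$;
- the *column* $(j,y,z_{j\cdot y})$, with probability $w$.

Let $\mathcal P_{J,K,\varepsilon}$ be the convex hull of the $p_z$. Its alphabet has size $k=2JK^2+2JK2^K$. If $K\ge2$ and $J\le2^K$, then $K\ln 2\le\ln k\le3K$.

**Theorem 1.** *Let $K\ge2/\varepsilon$. Under unrestricted sampling and total variation, the class $\mathcal P_{J,K,\varepsilon}$ satisfies*
$$n_{\rm test}(\varepsilon)\le\frac{C\sqrt J}{\varepsilon^3},\qquad n_{\rm learn}(1/20)\ge\frac{JK}{5\varepsilon}.$$
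*In particular, if $J\le2^K$, then $n_{\rm learn}(1/20)\ge c\,\varepsilon^5\,n_{\rm test}(\varepsilon)^2\ln k$.*

See §7.1 for the proof. With $J=1$ and $K\to\infty$, the cost of testing at any fixed accuracy stays bounded, while the cost of even coarse learning diverges. The inequalities between $H$ and $\mathrm{TV}$ give the same conclusion in Hellinger distance.

Comparing a row with a column is a familiar device in probabilistically checkable proofs. Ben-David et al. (2023) use informative components of small mass to separate learning from robust learning.

## 3. Upper bounds on the cost of learning

Let $\pi$ be a prior on $\mathcal P$ with mean $q$. By convexity $q\in\mathcal P$, so we may run the tester with $q$ as the null hypothesis. Our strategy is to show that a protocol that can refute $q$ can also be used to move the posterior mean.

For a given protocol, let $P$ be the law of $T$ when $p\sim\pi$, and let $Q$ be its law when $p=q$. Define the *gain* of the protocol as
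$$G=\mathbb E_P\,D(q_T\|q),\qquad q_T=\mathbb E[p\mid T].$$
We say that an access model satisfies *condition* $\mathrm A(\eta)$ if, for every prior and every $m$-user protocol, the model contains a protocol with at most $m$ users whose gain $G$ obeys
$$D(P\|Q)\le\eta\,m\,G.\tag{4}$$
Here $P$ and $Q$ refer to the first protocol. The second protocol may be different.

**Lemma 2.** *Condition $\mathrm A(\eta)$ implies (3).*

The proof, in §7.2, uses the fact that successive gains sum to at most $\kappa$. This potential argument comes from the pinning lemma and correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012). Brandão and Harrow (2013) apply it to quantum measurements. We now verify the condition in each model.

### 3.1 Upper bounds for sequential protocols

Let $\eta_{\mathcal W}$ be the least $\eta\ge 0$ such that $D(Wp\|Wq)\le\eta D(p\|q)$ for all $W\in\mathcal W$ and all $p,q\in\mathcal P$ with $D(p\|q)<\infty$. By data processing, $\eta_{\mathcal W}\le1$.

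This model has a quantum version. There $\mathcal P$ is a compact convex set of $k\times k$ density matrices, each user holds one copy of $p$, and $\mathcal W$ is a family of measurements. The divergence $D$ becomes quantum relative entropy, $\mathrm{TV}$ becomes trace distance, and $\langle p,f\rangle=\operatorname{tr}(pf)$. Again $\eta_{\mathcal W}\le1$ and $\kappa\le\ln k$.

**Theorem 3.** *Sequential protocols, classical or quantum, satisfy $\mathrm A(\eta_{\mathcal W})$. Hence*
$$n_{\rm learn}(2\varepsilon)\le C\eta_{\mathcal W}\,\kappa\,n_{\rm test}(\varepsilon)^2\le C\,n_{\rm test}(\varepsilon)^2\ln k.$$

The proof, in §7.3, is a general form of the chain-rule step of Acharya et al. (2022).

To compare with Theorem 1, fix $\varepsilon\le1/40$ and take any $J\le2^K$. The two theorems together give $n_{\rm test}(\varepsilon)\asymp\sqrt J$ and $n_{\rm learn}(2\varepsilon)\asymp J\ln k$ for $\mathcal P_{J,K,\varepsilon}$. The square and the logarithm are therefore needed simultaneously.

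### 3.2 Upper bounds for private protocols

When users speak repeatedly, a user's sample is no longer independent of the history given $p$, and the sequential argument fails. Full interaction can be exponentially more powerful than sequential interaction (Joseph et al., 2020). We handle it by letting the learner run the tester with one user replaced by a simulation.

**Theorem 4.** *Private protocols satisfy $\mathrm A\big((e^\alpha-1)^2/2\big)$. Hence, for $\alpha\le1$,*
$$n_{\rm learn}(2\varepsilon)\le C\alpha^2\kappa\,n_{\rm test}(\varepsilon)^2.$$

See §7.4 for the proof. The factor $\alpha^2$ is sharp already for $k=2$ at constant accuracy, where both tasks need order $\alpha^{-2}$ users.

### 3.3 Upper bounds for blackboard protocols

If each user posts all $b$ bits at once, Theorem 3 applies with no dependence on $b$. Spreading the bits over several turns changes the answer.

**Theorem 5.** *Blackboard protocols satisfy $\mathrm A(2^b)$. Hence*
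$$n_{\rm learn}(2\varepsilon)\le C2^b\kappa\,n_{\rm test}(\varepsilon)^2.$$
*Conversely, for every $b\ge4$, the class $\mathcal P_{1,\,2^{b-3},\,1/40}$ satisfies, in total variation,*
$$n_{\rm test}(1/40)\le C,\qquad n_{\rm learn}(1/20)\ge c\,2^b\kappa/b.$$

See §7.5 for the proof. Thus the factor $2^b$ is correct up to a factor of order $b$.

## 4. Improved learning procedure

The bound (3) pays for the radius of the whole class, even at high accuracy. We can do better by first learning coarsely and then restricting the class to a ball around the estimate. The restricted class is convex and has a smaller radius. The coarse stages are cheap, because the tester can be run on real samples diluted with simulated ones.

**Theorem 6.** *Consider any of the three classical models, with its constant $\eta$. Let $\varepsilon\le1/2$ and $n=n_{\rm test}(\varepsilon)$.*

*(i) If $d=H$, then $n_{\rm learn}(12\varepsilon)\le C\eta\,\varepsilon^2n^2\ln(k/\varepsilon)\ln^2(1/\varepsilon)$.*

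*(ii) If $d=\mathrm{TV}$, then $n_{\rm learn}(12\varepsilon)\le C\eta\,\varepsilon\,n^2\ln(k/\varepsilon)$.*

See §7.6 for the proof.

Part (i) is the direction $\lesssim$ of (1), up to logarithms, for every convex class. Its exponent is attained by the distributions within a factor $1\pm C\varepsilon$ of uniform, for which the two costs are of order $\sqrt k/\varepsilon^2$ and $k/\varepsilon^2$.

In total variation the exponent must be smaller. Consider the distributions that put mass $1-1000\varepsilon$ on the first symbol and distribute the rest arbitrarily. Only a fraction $1000\varepsilon$ of the samples is informative. The first row of the table, at constant accuracy, gives $n_{\rm test}(\varepsilon)\le C\sqrt k/\varepsilon$ and $n_{\rm learn}(12\varepsilon)\ge ck/\varepsilon$. This matches (ii) up to the logarithm.

## 5. Uniformity testing

Condition (4) also gives lower bounds for a specified null hypothesis. Let $u$ denote the uniform distribution on $[k]$, or the matrix $I/k$ in the quantum case.

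**Theorem 7.** *Let $\varepsilon\le c$. Suppose an $n$-user protocol distinguishes $p=u$ from $\mathrm{TV}(p,u)>\varepsilon$ with error probabilities at most $1/3$.*

*(i) If the protocol is fully interactive and $\alpha$-private, with $\alpha\le1$, then*
$$n\ge\frac{c\,k}{\alpha^2\varepsilon^2}.$$

*(ii) If it makes adaptively chosen single-copy quantum measurements with at most $\ell$ outcomes each, then*
$$n\ge\frac{c\,k^2}{\varepsilon^2\sqrt{\min(\ell,k)}}.$$

See §7.7 for the proof.

Non-interactive protocols with public coins attain both bounds (Acharya et al., 2019; Liu and Acharya, 2024). Interaction therefore helps in neither problem. To our knowledge, (i) was known only for sequential protocols (Amin et al., 2020; Berrett and Butucea, 2020; Acharya et al., 2022). The case $\ell\ge k$ of (ii) is due to Chen et al. (2022). For general $\ell$, Liu and Acharya (2024) prove (ii) for non-adaptive measurements.

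## 6. Discussion

For convex classes, identity testing saves at most a square root and a logarithmic factor over learning. Two features of the setting cannot be dropped.

The first is convexity. Take the uniform distributions on the graphs of polynomials of degree less than $s/2$ over a field of size $s$, so that $k=s^2$. Two samples suffice to test identity, while learning needs order $\sqrt k$ samples.

The second is that quantum copies are measured separately. With joint measurements, identity in Frobenius distance can be tested with $O(\varepsilon^{-2})$ copies (Bădescu et al., 2019). Learning even a pure state to constant accuracy needs order $k$ copies (Hayashi, 1998).

Our learner is obtained from a minimax argument and need not be computationally efficient. Theorem 1 establishes sharpness at fixed $\varepsilon$. We have not determined the exact logarithmic factors in Theorem 6 as $\varepsilon\to0$.

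## 7. Proofs

The values of $c$ and $C$ may differ between occurrences. Standard facts are listed in Appendix A.

### 7.1 Proof of Theorem 1

For $p=\sum_z\lambda_zp_z$, let $\mu(p)=\sum_z\lambda_zz$. This array is determined by the law of the entries. For an array $\delta$, let $|\delta|_1$ be the average of $|\delta_{jxy}|$, and let $|\delta|_2^2$ be the average of $\delta_{jxy}^2$.

Put $\delta=\mu(p)-\mu(q)$. The entries contribute $(1-2w)|\delta|_1/2$ to $\mathrm{TV}(p,q)$, and the rows and columns contribute at most $w$ each. Therefore
$$\tfrac14|\delta|_1\le \mathrm{TV}(p,q)\le\tfrac12|\delta|_1+\tfrac{\varepsilon}{2}.\tag{5}$$

**Testing.** Let $v=|\delta|_2^2$. Then $v=0$ under the null, and $v>\varepsilon^2$ under the alternative by (5). For a row $R=(j,x,a)$ and an independent column $S=(j',y,a')$, define
$$\psi(R,S)=J\,\mathbf 1\{j=j'\}\,\big(a_y-\mu(q)_{jxy}\big)\big(a'_x-\mu(q)_{jxy}\big).$$
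Given the indices, with $j=j'$, the last two factors are independent, have mean $\delta_{jxy}$, and are at most $2$ in absolute value. Hence
$$\mathbb E\psi=v,\qquad\mathbb E\psi^2\le16J.$$
Moreover,
$$\mathbb E[\psi\mid R]=\frac1K\sum_y\big(a_y-\mu(q)_{jxy}\big)\delta_{jxy},$$
so $\mathbb E\,(\mathbb E[\psi\mid R])^2\le4v$. The same bound holds with $S$ in place of $R$.

Take $M=\lceil200\sqrt J/\varepsilon^2\rceil$ rows and $M$ columns, and let $U$ be the average of $\psi$ over all $M^2$ pairs. Two terms are independent unless they share a row or a column, so
$$\operatorname{Var}U\le\frac{8v}M+\frac{16J}{M^2}.$$
Reject when $U>\varepsilon^2/2$. By Chebyshev's inequality, each error probability is at most
$$\frac{32}{M\varepsilon^2}+\frac{64J}{M^2\varepsilon^4}<0.17.$$
By the same inequality, $\lceil2M/w\rceil$ samples contain $M$ rows and $M$ columns except with probability $4/M\le0.02$. This proves the first bound.

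**Learning.** Draw $z$ uniformly and let $p=p_z$. Suppose that $N$ samples give accuracy $1/20$ with probability $2/3$, and put $\hat\mu=\mu(\hat p)$. By (5),
$$\mathbb E|\hat\mu-z|_1\le\tfrac23\cdot\tfrac15+\tfrac13\cdot2=\tfrac45.\tag{6}$$
The positions revealed by the samples are independent of $z$. One sample reveals on average at most $1+2wK\le\varepsilon K$ of them. At an unrevealed position, $z_{jxy}$ is conditionally uniform, so the conditional mean of $|\hat\mu_{jxy}-z_{jxy}|$ is $1$. Thus
$$\frac45\ge1-\frac{N\varepsilon K}{JK^2},$$
which gives $N\ge JK/(5\varepsilon)$. The last claim follows from $\ln k\le3K$. ∎

### 7.2 Proof of Lemma 2

For a prior $\pi$ with mean $q$, put $\Phi(\pi)=\mathbb E_\pi D(p\|q)$. Expanding the logarithms gives, for distributions and for density matrices,
$$\mathbb E_\pi D(p\|\nu)=\Phi(\pi)+D(q\|\nu).$$
It follows that $0\le\Phi(\pi)\le\kappa$. Applying the identity to the posterior $\pi_T$, with $\nu=q$, and averaging over $T$ gives
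$$\Phi(\pi)-\mathbb E\,\Phi(\pi_T)=G.\tag{7}$$

By majority vote, every $q\in\mathcal P$ has a tester with error probabilities at most $0.01$ that uses $m\le Cn_{\rm test}(\varepsilon)$ users. Suppose that
$$\pi\{p:d(p,q)>\varepsilon\}\ge1/8.\tag{8}$$
The tester for $q$ then rejects with probability at least $0.99/8$ under $P$ and at most $0.01$ under $Q$. Pinsker's inequality gives $D(P\|Q)\ge1/50$. By (4), there is a protocol with at most $m$ users whose gain satisfies
$$50\,\eta\,m\,G\ge1.\tag{9}$$

**A learner for a given prior.** If $50\eta m\kappa<1$, then (7) and (9) show that (8) cannot hold, and we output $q$ without using any samples.

Otherwise, set $R=\lceil400\eta m\kappa\rceil\le450\eta m\kappa$. As long as the current posterior and its mean satisfy (8), run the corresponding protocol from (9) on fresh users and update the posterior. Stop when (8) fails or after $R$ rounds, and output the posterior mean.

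By (7), the expected sum of the gains of the executed rounds is at most $\kappa$. By (9), the expected number of rounds is at most $50\eta m\kappa$. Hence all $R$ rounds are executed with probability at most $1/8$. If we stop earlier, the conditional probability of an error larger than $\varepsilon$ is below $1/8$.

In both cases the Bayes error probability is at most $1/4$, and the number of users is at most $N=\lfloor450\eta\kappa m^2\rfloor$. Note that $N$ does not depend on the prior.

**A learner for the whole class.** By compactness, there is a finite set $\mathcal N\subset\mathcal P$ such that each $p\in\mathcal P$ has a point $p'\in\mathcal N$ with
$$d(p,p')\le\varepsilon,\qquad \mathrm{TV}(p,p')\le\frac{1}{100(N+1)}.$$
Consider the error vectors $\big(\mathbb P_p[d(\hat p,p)>\varepsilon]\big)_{p\in\mathcal N}$ of all $N$-user learners. They form a convex set, because learners can be mixed with a public coin. If this set were disjoint from $(-\infty,0.3)^{\mathcal N}$, a separating hyperplane would give a prior on $\mathcal N$ under which every learner has Bayes error at least $0.3$. We have just excluded this.

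Some learner therefore has error probability below $0.3$ at every point of $\mathcal N$. Replacing $p'$ by $p$ changes the law of its transcript by at most $N\,\mathrm{TV}(p,p')\le0.01$. So it achieves accuracy $2\varepsilon$ with probability at least $0.69$ on all of $\mathcal P$. ∎

### 7.3 Proof of Theorem 3

We use the given protocol itself. The chain rule on the tree reads
$$D(P\|Q)=\sum_hP(h)\,D\big(P(\cdot\mid h)\,\|\,Q(\cdot\mid h)\big),\tag{10}$$
where $h$ ranges over internal nodes and the conditional laws are those of the next step. Coin nodes contribute zero.

Suppose user $i$ speaks at $h$ through $W$. Given $p$, this user's sample is independent of the history, and in the quantum case the copy is untouched. Hence $P(\cdot\mid h)=Wq_h$, where $q_h=\mathbb E[p\mid h]$, while $Q(\cdot\mid h)=Wq$. Since $q_h=\mathbb E[q_T\mid h]$ and $D(\cdot\|q)$ is convex,
$$D(Wq_h\|Wq)\le\eta_{\mathcal W}D(q_h\|q)\le\eta_{\mathcal W}\,\mathbb E\big[D(q_T\|q)\mid h\big].$$
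Every path contains at most $m$ user nodes. Substituting into (10) gives $D(P\|Q)\le\eta_{\mathcal W}\,mG$, and Lemma 2 applies. ∎

### 7.4 Proof of Theorem 4

We begin with an inequality that holds for every classical protocol. Let $P_i$ be the law of the transcript when $X_i$ is drawn independently from $q$, while the other users sample from $p\sim\pi$. Define
$$a_i(h)=c(h)\,\mathbb E_\pi\prod_{j\ne i}\langle p,f_{j,h}\rangle,\qquad
q_{i,h}=\frac{c(h)}{a_i(h)}\,\mathbb E_\pi\Big[p\prod_{j\ne i}\langle p,f_{j,h}\rangle\Big].$$
Nodes with $a_i(h)=0$ have probability zero under both $P$ and $P_i$ and are ignored. By (2),
$$P_i(h)=a_i(h)\langle q,f_{i,h}\rangle,\qquad P(h)=a_i(h)\langle q_{i,h},f_{i,h}\rangle.\tag{11}$$
Since $p\ll q$ for $\pi$-almost every $p$, we have $P\ll P_i$ and $P\ll Q$.

A message of user $i$ leaves $a_i$ unchanged. So if user $i$ speaks at $h$, and $h'$ is a child of $h$, then
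$$P_i(h'\mid h)=\frac{\langle q,f_{i,h'}\rangle}{\langle q,f_{i,h}\rangle}=Q(h'\mid h).$$
Consequently, every term of (10) that belongs to user $i$ also appears in the chain rule for $D(P\|P_i)$. The remaining terms of that chain rule are nonnegative. Summing over users gives
$$D(P\|Q)\le\sum_{i=1}^mD(P\|P_i).\tag{12}$$

Next, consider the protocol in which the messages of user $i$ are generated by public coins with the probabilities $Q(h'\mid h)$. Its transcript has law $P_i$ when $p\sim\pi$. The simulated messages contribute no factor depending on $p$ to the likelihood, so the posterior mean is $q_{i,T}$. The gain of this protocol is therefore
$$G_i=\mathbb E_{P_i}D(q_{i,T}\|q).$$

Now assume that the original protocol is $\alpha$-private. The modified protocol is then also $\alpha$-private. At a leaf $t$ with $P_i(t)>0$, write $f=f_{i,t}$. By (11),
$$\Big|\frac{P(t)}{P_i(t)}-1\Big|=\frac{|\langle q_{i,t}-q,f\rangle|}{\langle q,f\rangle}\le\frac{\max f-\min f}{\min f}\,\mathrm{TV}(q_{i,t},q)\le(e^\alpha-1)\,\mathrm{TV}(q_{i,t},q).$$
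Bounding $D$ by the chi-square divergence and then using Pinsker's inequality gives
$$D(P\|P_i)\le(e^\alpha-1)^2\,\mathbb E_{P_i}\mathrm{TV}(q_{i,T},q)^2\le\tfrac12(e^\alpha-1)^2G_i.$$
By (12), the index $i$ with the largest $G_i$ provides a protocol satisfying (4). Lemma 2 completes the proof. ∎

### 7.5 Proof of Theorem 5

**Upper bound.** We use (11) and (12), which did not require privacy. The function $\phi(r)=r\ln r-r+1$ is convex and nonnegative. For a leaf $t$ with $P_i(t)>0$ and $f=f_{i,t}\le1$, Jensen's inequality gives
$$\langle q,f\rangle\,\phi\Big(\frac{\langle q_{i,t},f\rangle}{\langle q,f\rangle}\Big)\le\sum_{x:\,q(x)>0}q(x)f(x)\,\phi\Big(\frac{q_{i,t}(x)}{q(x)}\Big)\le D(q_{i,t}\|q).$$
Multiplying by $a_i(t)$ and summing over leaves yields
$$D(P\|P_i)\le\sum_ta_i(t)\,D(q_{i,t}\|q).$$

This time replace the messages of user $i$ by fair coin tosses. The leaf $t$ then has probability at least $2^{-b}a_i(t)$, and the posterior mean at $t$ is again $q_{i,t}$. The last sum is therefore at most $2^b$ times the gain of this protocol. Together with (12), this proves $\mathrm A(2^b)$.

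**Lower bound.** Take $J=1$, $K=2^{b-3}$ and $\varepsilon=1/40$. To test, each user posts the type of its sample, using two bits. Holders of rows and columns then post their index, using $b-3$ bits. The $l$-th row holder is paired with the $l$-th column holder, and each posts the single entry at which their row and column cross.

This reveals independent copies of the statistic $\psi$ of §7.1. It has variance at most $16$, mean zero under the null, and mean larger than $\varepsilon^2$ under the alternative. A constant number of users therefore suffices.

For learning, draw $z$ uniformly. Inequality (6) holds for any learner with accuracy $1/20$. Round each entry of $\hat\mu$ randomly to a sign with the same mean, obtaining $\hat z$. By (6), the expected fraction of wrong signs is at most $2/5$.

Let $h_2$ be the binary entropy. Fano's inequality for each coordinate and concavity of $h_2$ give, in bits,
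$$I(z;\hat z)\ge K^2\big(1-h_2(2/5)\big)\ge K^2/35.$$
The public coins are independent of $z$, and $N$ users post at most $Nb$ bits. Hence $N\ge K^2/(35b)$. Since $\kappa\le3K$ and $2^b=8K$, the claim follows. ∎

### 7.6 Proof of Theorem 6

Let $a=2$ if $d=H$, and $a=1$ if $d=\mathrm{TV}$.

**Testing at coarser scales.** We first show that
$$n_{\rm test}(\delta)\le Cn\varepsilon/\delta\qquad\text{for }\delta\ge2\varepsilon.\tag{13}$$
Let $\lambda=2\varepsilon/\delta$ and $p_\lambda=q+\lambda(p-q)\in\mathcal P$. Then $\mathrm{TV}(p_\lambda,q)=\lambda\,\mathrm{TV}(p,q)$. Coordinatewise,
$$|\sqrt{p_\lambda}-\sqrt q|=\frac{\lambda|p-q|}{\sqrt{p_\lambda}+\sqrt q}\ge\frac\lambda2|\sqrt p-\sqrt q|.$$
For either metric, $d(p,q)>\delta$ thus implies $d(p_\lambda,q)>\varepsilon$.

Take a tester for $q$ at accuracy $\varepsilon$, with $m\le Cn$ users and error probabilities at most $0.01$. Independently for each of its users, use a real user with probability $\lambda$, and otherwise simulate one holding a sample from $q$. The tester then sees independent samples from $p_\lambda$. Abort if more than $10\lambda m$ real users are required, which has probability at most $0.1$ by Markov's inequality. The resulting error probabilities are at most $0.11$, proving (13).

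**The radius of a ball.** Let $p_0\in\mathcal P$ and $\delta\ge\varepsilon$. The set
$$\mathcal B=\{p\in\mathcal P:d(p,p_0)\le\delta\}$$
is compact and convex, since $\mathrm{TV}$ and $H^2$ are convex. Put $\nu=(1-\varepsilon^2)p_0+\varepsilon^2u$, where $u$ is uniform. For $p\in\mathcal B$ we have $p/\nu\le k/\varepsilon^2$ and
$$H^2(p,\nu)\le2H^2(p,p_0)+4\varepsilon^2\le C\delta^a.$$
By Lemma 8, the radius of $\mathcal B$ is at most $C\delta^a\ln(k/\varepsilon)$.

**Halving the error.** Let $\delta_j=12\cdot2^j\varepsilon$, and let $L\ge 0$ be the least integer with $\delta_L\ge\sqrt2$. Then $L\le C\ln(1/\varepsilon)$, and any point of $\mathcal P$ is within $\delta_L$ of $p$.

For $j=L,\dots,1$, suppose we have an estimate within $\delta_j$ of $p$. Apply Lemma 2 to the ball of radius $\delta_j$ around it, with testing accuracy $\delta_j/12\ge2\varepsilon$. By (13), this gives accuracy $\delta_j/6$ with probability $2/3$, using at most
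$$C\eta\,\delta_j^a\ln(k/\varepsilon)\,(n\varepsilon/\delta_j)^2$$
users.

Repeat this $18(j+2)$ times, and select an output that is within $\delta_j/3$ of more than half of the outputs. By Hoeffding's inequality, except with probability $e^{-(j+2)}$, more than half of the outputs are within $\delta_j/6$ of $p$. In that event a selection exists, and it is within $\delta_j/2=\delta_{j-1}$ of $p$.

The failure probabilities sum to less than $1/3$, and the final accuracy is $\delta_0=12\varepsilon$. The total number of users is at most
$$C\eta\,\varepsilon^2n^2\ln(k/\varepsilon)\sum_{j=1}^L(j+2)\,\delta_j^{a-2}.$$
The sum is at most $C\ln^2(1/\varepsilon)$ if $a=2$, and at most $C/\varepsilon$ if $a=1$. ∎

### 7.7 Proof of Theorem 7

For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the trace, Frobenius and operator norms.

**The prior.** Let $r\le1/2$ and $p_\theta=u+\theta$. We draw $\theta$ from the Gaussian law $N(0,\sigma^2I)$ on a Euclidean space $V$, conditioned on $\|\theta\|_\infty\le r/k$. Then $p_\theta\ge u/2$, and the prior mean is $u$ by symmetry.

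In case (i), $V$ is spanned by the orthonormal vectors $(e_{2j-1}-e_{2j})/\sqrt2$ for $j\le k/2$, and $\sigma=\sqrt2\,r/k$. The coordinates of $\theta/\sigma$ in this basis are independent standard normals conditioned on $[-1,1]$. Each has variance larger than $1/4$.

In case (ii), $V$ is the space of traceless Hermitian matrices, and $\sigma=r/(2C_0k^{3/2})$ with $C_0$ from Lemma 10. By that lemma and Markov's inequality, the conditioning event has probability at least $1/2$. The same lemma then gives $\|\theta\|_2^2\ge(k^2-1)\sigma^2/8$ with conditional probability at least $1/2$.

In both cases $\mathbb E\|\theta\|_2^2\ge c_1r^2/k$ for an absolute constant $c_1\in(0,1)$. Since $\|\theta\|_2^2\le(r/k)\|\theta\|_1$ and $\|\theta\|_1\le r$, it follows that
$$\mathbb P\big[\|\theta\|_1>c_1r/2\big]\ge c_1/2.$$
Choose $r=4\varepsilon/c_1$, which is allowed for $\varepsilon\le c_1/8$. Then $\mathrm{TV}(p_\theta,u)>\varepsilon$ with probability at least $c_1/2$.

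Reduce the error probabilities of the tester to $c_1/8$, using $m\le Cn$ users. This gives $\mathrm{TV}(P,Q)\ge c_1/4$. By Pinsker's inequality and Theorems 3 and 4, some protocol in the same model, with at most $m$ users, has gain $G$ satisfying
$$\eta\,m\,G\ge c.\tag{14}$$
Here $\eta\le C\alpha^2$ in case (i) and $\eta\le1$ in case (ii).

**Bounding the gain.** Let $P_\theta$ be the law of the transcript of this protocol under $p_\theta$. We have $D(u+\theta\|u)\le k\|\theta\|_2^2$. In the quantum case this follows by diagonalizing $\theta$. Applying Lemma 9 to each posterior and averaging gives
$$G\le k\,\mathbb E\big\|\mathbb E[\theta\mid T]\big\|_2^2\le k\sigma^4\,\mathbb E\big\|\nabla\ln P_\theta(T)\big\|_2^2.\tag{15}$$

The Fisher information on the right splits over users, as in Barnes et al. (2020). Indeed, for fixed $\theta$, the score is the sum of the conditional scores at the nodes visited. These are martingale increments, so those at distinct nodes are orthogonal. By (2), the increments belonging to user $i$ sum to $\nabla\ln\langle p_\theta,f_{i,T}\rangle$. With $\Pi$ the orthogonal projection onto $V$, we obtain
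$$\mathbb E_\theta\big\|\nabla\ln P_\theta(T)\big\|_2^2=\sum_{i=1}^m\mathbb E_\theta\frac{\|\Pi f_{i,T}\|_2^2}{\langle p_\theta,f_{i,T}\rangle^2}.\tag{16}$$

**Case (i).** Privacy gives, for $f=f_{i,T}$,
$$\|\Pi f\|_2^2=\tfrac12\sum_j\big(f(2j-1)-f(2j)\big)^2\le\tfrac k4(e^\alpha-1)^2(\min f)^2.$$
Each term of (16) is therefore at most $k\alpha^2$. By (15), $G\le Cm\alpha^2\varepsilon^4/k^2$. Now (14) yields $m^2\alpha^4\varepsilon^4/k^2\ge c$.

**Case (ii).** Condition on the history before user $i$ speaks, and let $(E_y)$ be the measurement used. Since $p_\theta\ge I/(2k)$, the conditional value of the $i$-th term of (16) is at most
$$\sum_y\frac{\operatorname{tr}E_y^2}{\operatorname{tr}(p_\theta E_y)}\le2k\sum_y\|E_y\|_\infty\le2k\min(\ell,k).$$
The last step uses $\|E_y\|_\infty\le\min(1,\operatorname{tr}E_y)$ and $\sum_y\operatorname{tr}E_y=k$. By (15), $G\le Cm\varepsilon^4\min(\ell,k)/k^4$. Now (14) yields $m^2\varepsilon^4\min(\ell,k)/k^4\ge c$.

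Since $m\le Cn$, both claims follow. ∎

## Appendix A.

We use Pinsker's inequality $2\,\mathrm{TV}^2\le D$, the bound $D\le\chi^2$, and the following known results.

**Lemma 8** (Birgé and Massart, 1998). *If $p\le M\nu$, then $D(p\|\nu)\le(2+\ln M)\,H^2(p,\nu)$.*

**Lemma 9** (see Bobkov and Ledoux, 2000). *Let $\pi$ be $N(0,\sigma^2I)$ conditioned on a convex body, and let the probability measure $\pi'$ have a smooth positive density $g$ with respect to $\pi$. Then*
$$\|\mathbb E_{\pi'}\theta-\mathbb E_\pi\theta\|_2^2\le2\sigma^2D(\pi'\|\pi)\le\sigma^4\,\mathbb E_{\pi'}\|\nabla\ln g\|_2^2.$$

These are consequences of the transportation and logarithmic Sobolev inequalities for strongly log-concave measures.

**Lemma 10.** *Let $Z$ be a standard Gaussian vector in the space of traceless Hermitian $k\times k$ matrices, $k\ge2$. Then $\mathbb E\|Z\|_\infty\le C_0\sqrt k$ for an absolute constant $C_0$, and $\mathbb P[\|Z\|_2^2\le(k^2-1)/8]\le1/4$.*

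*Proof.* Adding an independent centered Gaussian multiple of the identity can only increase the expected norm. The first claim then follows from the usual bound for Gaussian matrices (Vershynin, 2018, §4.4). The second is the Chernoff bound $\mathbb P[\chi^2_v\le v/8]\le(e^{7/8}/8)^{v/2}$ with $v=k^2-1\ge3$. ∎
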